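\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,xspace}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pddim}{\texttt{Posterior-DDIM}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ob}{\mathsf{o}}
\newcommand{\un}{\mathsf{c}}
\newcommand{\wh}{\widehat}

\title{A short proof of posterior consistency\\
for DDIM-based sampling in linear inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiao, Li, Cai, Chen and Li recently introduced \pddim, a sampler for noisy
linear inverse problems with a diffusion prior. Their main theorem says that
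its output converges to the Bayesian posterior. We give a short,
self-contained proof. We compare the sampler with a copy of itself in which a
posterior draw replaces the data predictor. One entropy inequality then
reduces the theorem to two linear differential inequalities. The proof gives a
rate at each fixed terminal time, and it allows the stochasticity parameter
$\delta^{-p}$ for all $0<p<1$, in place of $1/2<p<2/3$. The same tools yield
the extension to unequal singular values, under a condition on the time grid
which we show cannot be omitted.
\end{abstract}

\noindent\textbf{Keywords:} DDIM; posterior consistency; relative entropy;
slow--fast dynamics

\tableofcontents

\section{Introduction}

A trained diffusion model can serve as the prior in a Bayesian inverse
problem. Many algorithms use it this way by inserting the measurements into a
standard sampler such as DDIM \citep{song2021}. It is much harder to tell
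whether the modified sampler draws from the posterior.

\subsection{Motivation: consistency of \pddim}

Consider the model
\begin{equation}\label{eq:model}
Y=AX_0+\varepsilon,\qquad X_0\sim p_0 \text{ on }\R^d,\qquad
\varepsilon\sim\cN(0,\sigma^2I_n),
\end{equation}
with $\sigma>0$ and $\varepsilon$ independent of $X_0$. The \pddim sampler of
\citet{jiao2026} works in the singular basis of $A$. An observed coordinate is
read off from $Y$ until the signal-to-noise ratio (SNR) of the diffusion
reaches that of the measurement. After that it follows DDIM with stochasticity
parameter $\eta_0$. An unobserved coordinate follows DDIM throughout, with a
large parameter $\eta_1$.

Their main theorem concerns a bounded prior and a matrix $A$ with equal
nonzero singular values. It gives convergence to the posterior in total
variation when $\eta_0=1$ and $\eta_1=\delta^{-p}$, where $\delta$ bounds the
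step size and $1/2<p<2/3$. The usual comparison of path measures does not give
this result. Its error bound has order $\eta_1^2\delta$, which diverges in this
range. The original proof passes through three auxiliary chains, a Langevin
analysis conditional on the observed trajectory, and several expansions of
transition densities. We know of no other proof.

\subsection{An overview of our contributions}

Our proof uses one comparison process and only marginal laws at a single time.
The comparison process, which we call the \emph{oracle}, runs the same updates
with a fixed posterior draw as its predictor. Its law is explicit and has no
time-stepping error.

Let $H$ be the relative entropy of the sampler with respect to the oracle, and
let $H_U$ be the same quantity for the observed coordinates. A single lemma
gives
\[
H'\le -c\eta_1(H-H_U)+C\eta_1^2\delta,\qquad
H_U'\le C(H-H_U)+C\eta_1\delta ,
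\]
and it also bounds the initial value of $H$. The large term $\eta_1^2\delta$
meets a damping of strength $\eta_1$. Integration gives
$H\le C(\eta_1^{-1}+\eta_1\delta)$.

The whole proof is in Appendices~\ref{sec:proof} and~\ref{sec:aux}. Beyond
textbook properties of relative entropy, it uses one outside fact, the
logarithmic Sobolev inequality for a Lipschitz perturbation of a Gaussian.
Appendix~\ref{sec:general} treats unequal singular values and is not needed
for the main theorem.

\subsection{Related work}

The algorithm and the consistency statement are due to \citet{jiao2026}. So is
the view that a large $\eta_1$ makes the unobserved coordinates equilibrate
like a Langevin chain. Comparing the two noise levels along each singular
direction goes back at least to \citet{kawar2022}. Langevin steps on the
unobserved coordinates were used for conditional sampling by
\citet{mathieu2023}, among others.

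The ingredients of our proof have earlier sources. DDIM was designed to have
exact marginals when it is given the clean signal \citep{song2021}.
\citet[Corollary~5.3]{xue2023} identify a DDIM step with the exact solution of
a diffusion whose predictor is frozen, and this is the interpolation we use.
Differentiating relative entropy along an interpolated step is the method of
\citet{vempala2019}, which \citet{chen2023} applied to diffusion samplers.
\citet{schaeffer2025} use logarithmic Sobolev inequalities to study how
stochasticity corrects sampling errors.

Splitting the entropy into a marginal and a conditional part, and using a
logarithmic Sobolev inequality for the conditional part only, comes from the
two-scale method of \citet{grunewald2009} and \citet{legoll2010}; see also
\citet{hartmann2020}. Proposition~3.1 of \citet{legoll2010} is the closest
precedent for our argument. What we add is the oracle comparison, which makes
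this method apply directly to the discrete sampler.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm and $G$ for a standard Gaussian
vector independent of the other variables present. We use
$\TV(p,q)=\sup_E|p(E)-q(E)|$, so that Pinsker's inequality reads
$2\TV^2\le\KL$. Inside $\KL$, a random vector stands for its law. Positive
constants $c,C$ may change from line to line. They may depend on the model
\eqref{eq:model}, the observed value $y$ and the terminal time, but not on the
rest of the time grid or on $\eta_0,\eta_1$.

\paragraph{Diffusion models.}
Assume throughout that $|X_0|\le R$. The forward process has marginals
$\alpha_tX_0+\sigma_tG$. It starts from $X_0$, so $\alpha_t\to1$ and
$\sigma_t\to0$ as $t\to0$. The log-SNR $\lambda(t)=\log(\alpha_t/\sigma_t)$
decreases continuously from $+\infty$ to $-\infty$. For time points
$t_0>\dots>t_M$, put\footnote{The displayed definition of $\delta_{i+1}$ in
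\citet{jiao2026} has the opposite sign. Their updates and proofs use the sign
given here.}
\[
\lambda_i=\lambda(t_i),\quad \Lambda=\lambda_M,\quad
\delta_{i+1}=\lambda_{i+1}-\lambda_i>0,\quad
\delta=\max\Big\{\max_i\delta_i,\ \alpha_{t_0},\ |1-\sigma_{t_0}|\Big\}.
\]

\paragraph{The data predictor.}
Let $f_\lambda$ be the density of $e^\lambda X_0+G$, and let
$m_\lambda(w)=\E[X_0\mid e^\lambda X_0+G=w]$. The exact data predictor at time
$t$ is $x\mapsto m_{\lambda(t)}(x/\sigma_t)$. The vector $m_\lambda(w)$ is the
mean of the law proportional to
$\exp(e^\lambda w\cdot x-e^{2\lambda}|x|^2/2)\,p_0(\dd x)$, and its derivatives
are covariances under this law. Hence, for $\lambda\le\Lambda$,
\begin{equation}\label{eq:m}
\nabla\log f_\lambda(w)=-w+e^\lambda m_\lambda(w),\quad
|m_\lambda|\le R,\quad \|\nabla m_\lambda\|\le C,\quad
|\partial_\lambda m_\lambda(w)|\le C(1+|w|).
\end{equation}

\paragraph{A logarithmic Sobolev inequality.}
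Let $q^*\propto e^{-F_1-F_2}$ be a density on $\R^k$, where
$\nabla^2F_1\succeq I$ and $F_2$ is $L$-Lipschitz. There is $c(k,L)>0$ such
that every smooth positive density $q$ satisfies
\begin{equation}\label{eq:lsi}
\int q\,\big|\nabla\log(q/q^*)\big|^2\ \ge\ c(k,L)\,\KL(q\,\|\,q^*).
\end{equation}
This is Lemma~2.1 of \citet{bardet2018}, who attribute it to Miclo. By
\eqref{eq:m}, it holds with one constant for all $f_\lambda$ with
$\lambda\le\Lambda$ and all priors on the ball of radius $R$. It likewise holds
for the conditional densities obtained from $f_\lambda$ by fixing some
coordinates.

\section{Main results}

Rotate the signal and the measurements into the singular bases of $A$. Let
$\cS$ index the nonzero singular values $\Sigma_{ss}$, so that
$Y_s=\Sigma_{ss}X_{0,s}+\varepsilon_s$ for $s\in\cS$. Fix $Y=y$, and for
$s\in\cS$ set
\[
\ell_s=\log(\Sigma_{ss}/\sigma),\qquad \bar y_s=y_s/\Sigma_{ss},\qquad
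\zeta_s=y_s/\sigma=e^{\ell_s}\bar y_s .
\]
We take $\lambda_0<\ell_s<\Lambda$ for all $s\in\cS$. This holds once $t_M$
and $\delta$ are small, since $e^{\lambda_0}\le\delta/(1-\delta)$.

\subsection{Algorithm: \pddim in normalized coordinates}

We restate Algorithm~1 of \citet{jiao2026} in terms of
$W_{\lambda_i}=\wh X_{t_i}/\sigma_{t_i}$, where $\wh X_{t_i}$ is its $i$th
iterate. Let $Z,\xi_0,\xi_1,\dots$ be independent standard Gaussian vectors.

\paragraph{Measurement-dominated directions.}
If $s\in\cS$ and $\lambda_i<\ell_s$, then
\begin{equation}\label{eq:meas}
W_{\lambda_i,s}=e^{\lambda_i-\ell_s}\zeta_s
+\sqrt{1-e^{2(\lambda_i-\ell_s)}}\;Z_s .
\end{equation}

\paragraph{Prior-dominated and unobserved directions.}
For $s\notin\cS$, start from $W_{\lambda_0,s}=Z_s/\sigma_{t_0}$. All remaining
values are given by the DDIM step
\begin{equation}\label{eq:ddim}
\begin{gathered}
W_{\lambda_{i+1},s}=e^{\lambda_{i+1}}P_{i,s}
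+a_i\big(W_{\lambda_i,s}-e^{\lambda_i}P_{i,s}\big)+\sqrt{1-a_i^2}\;\xi_{i,s},\\
a_i=\sqrt{1-\eta(1-e^{-2\delta_{i+1}})},
\end{gathered}
\end{equation}
where $\eta=\eta_0$ for $s\in\cS$ and $\eta=\eta_1$ for $s\notin\cS$. In the
main theorem the predictor is $P_i=m_{\lambda_i}(W_{\lambda_i})$.

\paragraph{The correction for general $A$.}
The extended sampler uses $P_i=\widetilde m_{\lambda_i}(W_{\lambda_i})$, where
$\widetilde m_{\lambda,s}=m_{\lambda,s}$ for $s\notin\cS$ and
\begin{equation}\label{eq:corr}
\widetilde m_{\lambda,s}(w)=m_{\lambda,s}(w)
+\beta_s(\lambda)(\bar y_s-e^{-\lambda}w_s),\qquad
\beta_s(\lambda)=\frac1{e^{2(\lambda-\ell_s)}-1},\qquad s\in\cS .
\end{equation}
The original formula involves $\wh X_{\tau_s,s}/\alpha_{\tau_s}$, where
$\lambda(\tau_s)=\ell_s$. We have substituted its value $\bar y_s$ from
\eqref{eq:meas}. The correction is undefined at $\lambda=\ell_s$, and there we
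set $\beta_s=0$.

\subsection{Theoretical guarantees: a rate and posterior consistency}

At a fixed terminal time the sampler approaches a slightly noised posterior.
Let $X\sim p_{X_0\mid y}$ and $\rho_s=e^{\ell_s-\Lambda}$. Define $\Pi_{t_M}$ as
the law of the vector with coordinates
\begin{equation}\label{eq:target}
\begin{cases}
\alpha_{t_M}\big[(1-\rho_s^2)X_s+\rho_s^2\bar y_s\big]
+\sigma_{t_M}\sqrt{1-\rho_s^2}\;G_s, & s\in\cS,\\
\alpha_{t_M}X_s+\sigma_{t_M}G_s, & s\notin\cS .
\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
Let $X_0$ be bounded, let the nonzero singular values of $A$ coincide, and
take $\eta_0=1$. For every $y$, all small $\delta$ and
$1\le\eta_1\le1/(4\delta)$,
\begin{equation}\label{eq:rate}
\TV\big(p_{\wh X_{t_M}\mid y},\Pi_{t_M}\big)
\le C\big(\eta_1^{-1}+\eta_1\delta\big)^{1/2}.
\end{equation}
If $\eta_1=\delta^{-p}$ with $0<p<1$, then for every prior with a density,
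\begin{equation}\label{eq:limit}
\lim_{t_M\to0}\ \lim_{\delta\to0}\
\TV\big(p_{\wh X_{t_M}\mid y},\,p_{X_0\mid y}\big)=0 .
\end{equation}
For an arbitrary bounded prior, this double limit equals the mass of the part
of $p_{X_0\mid y}$ that is singular with respect to Lebesgue measure.
\end{theorem}

The case $1/2<p<2/3$ of \eqref{eq:limit} is Theorem~1 of \citet{jiao2026}.
They do not list a density among the hypotheses, but their proof works with
one. The last sentence of Theorem~\ref{thm:main} shows that it is necessary,
since the prior and the posterior have the same null sets. The time grid is
arbitrary and need not contain the crossing time $\tau_s$. By bounded
convergence, \eqref{eq:limit} also holds on average over $Y$.

For general $A$, the pole of $\beta_s$ makes the position of the grid matter.

\begin{theorem}\label{thm:general}
Let $X_0$ be bounded and $A$ arbitrary. Use the predictor \eqref{eq:corr} with
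$\eta_0=\eta_1=\delta^{-p}$ and $0<p<2/3$. Suppose that for a fixed $c_0>0$,
\begin{equation}\label{eq:grid}
\lambda_i=\ell_s\quad\text{or}\quad|\lambda_i-\ell_s|\ge c_0\max_k\delta_k
\qquad\text{for all $i$ and all $s\in\cS$.}
\end{equation}
Then $\TV(p_{\wh X_{t_M}\mid y},\Pi_{t_M})\le C(\eta_1^{-2}+\eta_1\delta)^{1/2}$
for small $\delta$, where $C$ may also depend on $p$ and $c_0$. The double
limit is the same as in Theorem~\ref{thm:main}.
\end{theorem}

Theorem~2 of \citet{jiao2026} is stated without \eqref{eq:grid}. Some such
condition is needed: Appendix~\ref{sec:counter} gives grids along which the
total variation error tends to $1$.

\section{Discussion}

The proof shows what each parameter does. The choice $\eta_0=1$ makes the
unconditional predictor exact for the oracle, even though the oracle is
conditioned on the data. A large $\eta_1$ removes the initial error of the
unobserved coordinates before it spreads to the observed ones, which leaves
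the term $\eta_1^{-1}$. Freezing the predictor during a step costs
$\eta_1\delta$. The two terms balance at $p=1/2$, where \eqref{eq:rate} has
order $\delta^{1/4}$.

Through \eqref{eq:lsi}, our constants deteriorate very quickly as $R$, $d$ or
$\Lambda$ grows. The result therefore gives no polynomial complexity bound.
Like the original theorem, it assumes an exact data predictor.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Write $\eta=\eta_1$, and let $\ell$ be the common value of the $\ell_s$. (If
$A=0$, take any fixed $\ell<\Lambda$.) Split $W=(U,V)$ and $w=(u,v)$ into
observed and unobserved blocks. For other vectors we mark the blocks by
superscripts $\ob$ and $\un$. An empty block is ignored.

Let $j$ be the last index with $\lambda_j<\ell$. We condition on $Z^\ob$ until
the end of Step~4, so that $z\coloneqq U_{\lambda_j}$ is deterministic. The
letter $B$ denotes a quantity of the form $C(1+|Z^\ob|^2)$.

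\paragraph{Step 1: interpolate the DDIM step.}
Write $a_i=e^{-\kappa\delta_{i+1}}$ in \eqref{eq:ddim}. For an observed
coordinate, $\kappa=1$. For an unobserved one, $\eta\le\kappa\le2\eta$, by
Bernoulli's inequality and the bound $-\log(1-x)\le2x$ on $[0,1/2]$. Let
$\Gamma$ be the diagonal matrix of these rates in step $i$. For
$\lambda=\lambda_i+r$ with $0\le r\le\delta_{i+1}$, set
\begin{equation}\label{eq:interp}
W_\lambda=e^\lambda P+e^{-r\Gamma}\big(W_{\lambda_i}-e^{\lambda_i}P\big)
+\big(I-e^{-2r\Gamma}\big)^{1/2}\xi ,
\end{equation}
where $\xi$ is standard Gaussian and independent of $(W_{\lambda_i},P)$. With
$P=P_i$ and $\xi=\xi_i$, this agrees with the sampler at both ends of the
step. It defines $V_\lambda$ for $\lambda\ge\lambda_0$ and $U_\lambda$ for
$\lambda\ge\lambda_j$. The predictor changes little within a step:
\begin{equation}\label{eq:freeze}
\E\big|P_i-m_\lambda(W_\lambda)\big|^2\le B\eta\delta
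\qquad\text{for } i\ge j,\ \lambda\in[\lambda_i,\lambda_{i+1}] .
\end{equation}
This routine bound is checked in Appendix~\ref{sec:freeze}. The next lemma,
proved in Appendix~\ref{sec:entropy}, compares two steps with different
predictors.

\begin{lemma}\label{lem:entropy}
Let $W$ and $W^*$ have the form \eqref{eq:interp}, with the same diagonal
$\Gamma\succeq I$ and with predictors $P$ and $P^*$. Assume that
$(W_{\lambda_i},P)$ has moments of all orders and that $|P^*|\le R$. Assume
also that $W^*_{\lambda_i}$ is an affine function of $P^*$ plus an independent,
possibly degenerate, Gaussian vector. For $\lambda>\lambda_i$, let $q,q^*$ be
the densities of $W_\lambda,W^*_\lambda$, and put
\[
g=\nabla\log(q/q^*),\qquad b(w)=\E[P\mid W_\lambda=w],\qquad
b^*(w)=\E[P^*\mid W^*_\lambda=w].
\]
Then $H(\lambda)=\KL(W_\lambda\|W^*_\lambda)$ is $C^1$ on
$(\lambda_i,\lambda_{i+1}]$, and on this interval
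\begin{align}
H'(\lambda)&\le-\tfrac12\,\E\big|\Gamma^{1/2}g(W_\lambda)\big|^2
+C\,\E\big|\Gamma^{1/2}(b-b^*)(W_\lambda)\big|^2,\label{eq:dH}\\
H(\lambda)&\le H(\lambda_i)
+C\|\Gamma\|(\lambda-\lambda_i)\big(1+\E|P|^2\big).\label{eq:jump}
\end{align}
\end{lemma}

By \eqref{eq:jump}, $H$ cannot jump upward at a grid point. Upper bounds on
$H'$ can therefore be integrated across steps.

\paragraph{Step 2: construct the oracle.}
For $k,z\in\R^{\cS}$, consider the probability measure
\[
\nu^{k,z}(\dd x)\propto
\exp\Big(-\frac12\sum_{s\in\cS}(z_s-e^{k_s}x_s)^2\Big)\,p_0(\dd x).
\]
A scalar $k$ stands for a constant vector. The posterior $p_{X_0\mid y}$ is
$\nu^{\ell,\zeta}$. The following form of Bayes' rule is proved in
Appendix~\ref{sec:bayes}.

\begin{lemma}\label{lem:bayes}
Let $X\sim\nu^{k,z}$, $\lambda>\max_sk_s$ and $\rho_s=e^{k_s-\lambda}$. Put
\begin{equation}\label{eq:oracle}
W^*_s=\begin{cases}
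e^\lambda X_s+\rho_s(z_s-e^{k_s}X_s)+\sqrt{1-\rho_s^2}\;G_s,&s\in\cS,\\
e^\lambda X_s+G_s,&s\notin\cS.
\end{cases}
\end{equation}
Then $\E[X\mid W^*=w]=m_\lambda(w)$, and $W^*$ has density
\begin{equation}\label{eq:pi}
\pi^{k,z}_\lambda(w)\propto f_\lambda(w)
\exp\Big(-\sum_{s\in\cS}\frac{(z_s-\rho_sw_s)^2}{2(1-\rho_s^2)}\Big).
\end{equation}
\end{lemma}

For $(k,z,\lambda)=(\ell,\zeta,\Lambda)$, the vector $\sigma_{t_M}W^*$ is
\eqref{eq:target}. So our target in normalized coordinates is
$\pi\coloneqq\pi_\Lambda^{\ell,\zeta}$.

To define the oracle $W^*=(U^*,V^*)$, draw $X\sim\nu^{\lambda_j,z}$ with
$z=U_{\lambda_j}$. Start from $V^*_{\lambda_0}=e^{\lambda_0}X^\un+G^\un$ and
$U^*_{\lambda_j}=z$, and run \eqref{eq:interp} with predictor $X$ in every
step. Each step shrinks $W^*_\lambda-e^\lambda X$ and adds independent Gaussian
noise. Hence $V^*_\lambda-e^\lambda X^\un$ is always standard Gaussian and
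independent of $X$. Since the observed block has rate $1$, for
$\lambda>\lambda_j$ the pair $(X,W^*_\lambda)$ has the law given by
\eqref{eq:oracle} with $k=\lambda_j$.

\paragraph{Step 3: apply the entropy inequality.}
Set
\[
H_V=\KL(V_\lambda\|V^*_\lambda),\qquad H=\KL(W_\lambda\|W^*_\lambda),\qquad
H_U=\KL(U_\lambda\|U^*_\lambda).
\]
For $\lambda>\lambda_j$, let $q(v\mid u)$ and $q^*(v\mid u)$ be the conditional
densities of $V_\lambda$ given $U_\lambda$ and of $V^*_\lambda$ given
$U^*_\lambda$. The chain rule gives
\begin{equation}\label{eq:chain}
H-H_U=\E\,\KL\big(q(\cdot\mid U_\lambda)\,\|\,q^*(\cdot\mid U_\lambda)\big)\ge0 .
\end{equation}
We apply Lemma~\ref{lem:entropy} three times.

\begin{itemize}
\item \emph{The unobserved block, on $[\lambda_0,\lambda_j]$.}
Here $|b-b^*|\le2R$, and the law of $V_\lambda^*$ satisfies \eqref{eq:lsi}. So
$H_V'\le-c\eta H_V+C\eta$. By convexity,
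\[
H_V(\lambda_0)\le\sup_{|x|\le R}
\KL\big(\cN(0,\sigma_{t_0}^{-2}I)\,\|\,\cN(e^{\lambda_0}x,I)\big)\le C .
\]
Gr\"onwall's inequality gives $H_V(\lambda_j)\le C$, however long the interval
is. Both observed blocks equal $z$ at $\lambda_j$, so
\begin{equation}\label{eq:init}
H(\lambda_j)\le C,\qquad H_U(\lambda_j)=0 .
\end{equation}

\item \emph{The whole vector, on $[\lambda_j,\Lambda]$.}
Lemma~\ref{lem:bayes} gives $b^*=m_\lambda$. By Jensen's inequality and
\eqref{eq:freeze}, $\E|(b-b^*)(W_\lambda)|^2\le B\eta\delta$. Also
\[
|\Gamma^{1/2}g|^2\ge\eta\,\Big|\nabla_v\log\frac{q(v\mid u)}{q^*(v\mid u)}\Big|^2,
\]
and $q^*(\cdot\mid u)\propto f_\lambda(u,\cdot)$ by \eqref{eq:pi}. Apply
\eqref{eq:lsi} for each $u$ and use \eqref{eq:chain}. This yields
\begin{equation}\label{eq:ode1}
H'\le-c\eta(H-H_U)+B\eta^2\delta .
\end{equation}

\item \emph{The observed block, on $[\lambda_j,\Lambda]$.}
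Now $\Gamma=I$. By Lemma~\ref{lem:bayes} and the tower property,
$b^*(u)=\int m_\lambda^\ob(u,v)\,q^*(v\mid u)\,\dd v$. Therefore
\[
(b-b^*)(u)=\E\big[P_i^\ob-m^\ob_\lambda(W_\lambda)\mid U_\lambda=u\big]
+\int m^\ob_\lambda(u,v)\big(q(v\mid u)-q^*(v\mid u)\big)\dd v .
\]
The first term is controlled by \eqref{eq:freeze}. By Pinsker's inequality, the
squared norm of the second is at most
$2R^2\,\KL(q(\cdot\mid u)\|q^*(\cdot\mid u))$. Dropping the negative term in
\eqref{eq:dH} and using \eqref{eq:chain}, we get
\begin{equation}\label{eq:ode2}
H_U'\le C(H-H_U)+B\eta\delta .
\end{equation}
\end{itemize}

\paragraph{Step 4: integrate.}
Put $\epsilon=\eta^{-1}+\eta\delta$, and note that
$\Lambda-\ell\le\Lambda-\lambda_j\le\Lambda-\ell+\delta$. Integrating
\eqref{eq:ode1}, with \eqref{eq:init} and $H(\Lambda)\ge0$, gives
$\int_{\lambda_j}^\Lambda(H-H_U)\,\dd\lambda\le B\epsilon$. Then
\eqref{eq:ode2} gives $H_U\le B\epsilon$ on $[\lambda_j,\Lambda]$. Now
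\eqref{eq:ode1} becomes $H'\le-c\eta H+B\eta\epsilon$, so
\begin{equation}\label{eq:final}
H(\Lambda)\le Ce^{-c\eta(\Lambda-\ell)}+B\epsilon\le B\epsilon .
\end{equation}

It remains to replace the law $\pi_\Lambda^{\lambda_j,z}$ of $W^*_\Lambda$ by
$\pi$. For $0\le\rho\le e^{\ell-\Lambda}<1$, the factor
$\exp(-|z-\rho u|^2/(2(1-\rho^2)))$ in \eqref{eq:pi} has derivatives in
$(\rho,z)$ bounded by $C(1+|u|)$. The two unnormalized densities thus differ
in $L^1$ by at most $C(\delta+|z-\zeta|)$. The normalizing constant of $\pi$ is
a fixed positive number. Using \eqref{eq:meas} and $0<\ell-\lambda_j\le\delta$,
we conclude that
\[
\TV\big(\pi_\Lambda^{\lambda_j,z},\pi\big)\le C(\delta+|z-\zeta|)
\le\sqrt{B\delta}\le\sqrt{B\epsilon}.
\]
By \eqref{eq:final} and Pinsker's inequality, the law of $W_\Lambda$ given
$Z^\ob$ is within $\sqrt{B\epsilon}$ of $\pi$ in total variation. Averaging over
$Z^\ob$ proves \eqref{eq:rate}.

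\paragraph{Step 5: let the terminal time vanish.}
Write $\nu=p_{X_0\mid y}$ and $t=t_M$. By \eqref{eq:rate}, the inner limit in
\eqref{eq:limit} equals $\TV(\Pi_t,\nu)$. By \eqref{eq:target}, $\Pi_t=\nu K_t$,
where the kernel $K_t$ sends $x$ to $T_tx+N_t$. Here $T_t$ is a deterministic
matrix tending to $I$ as $t\to0$. The vector $N_t$ depends only on $G$ and
tends to $0$.

Decompose $\nu=(1-\omega)\nu_{\rm ac}+\omega\nu_{\rm sing}$ into an absolutely
continuous and a singular probability measure. Invertible affine changes of
variable act continuously on $L^1(\R^d)$. Conditioning on $G$ and using
bounded convergence, we get $\TV(\nu_{\rm ac}K_t,\nu_{\rm ac})\to0$. Since
$\Pi_t$ has a density,
\[
\omega\le\TV(\Pi_t,\nu)\le\omega+(1-\omega)\TV(\nu_{\rm ac}K_t,\nu_{\rm ac})
\longrightarrow\omega .
\]
If the prior has a density, then $\omega=0$. \qed

\section{Proof of auxiliary lemmas and facts}\label{sec:aux}

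\subsection{Proof of \eqref{eq:freeze}}\label{sec:freeze}

With $a=e^{-r\Gamma_{ss}}$, coordinate $s$ of \eqref{eq:interp} reads
\begin{equation}\label{eq:convex}
W_{\lambda,s}=aW_{\lambda_i,s}+(1-a)\theta+\sqrt{1-a^2}\;\xi_s,\qquad
|\theta|=\frac{1-ae^{-r}}{1-a}\,e^\lambda|P_s|\le2e^\Lambda|P_s| ,
\end{equation}
because $e^{-r}\ge a$. Since $|P_s|\le R$, convexity gives
$\E W_{\lambda,s}^2\le a\,\E W_{\lambda_i,s}^2+C(1-a)$. By induction from the
initial values, $\E|W_{\lambda_i}|^2\le B$. As $1-a\le2\eta\delta$,
\eqref{eq:convex} then gives $\E|W_\lambda-W_{\lambda_i}|^2\le B\eta\delta$.
Finally, by \eqref{eq:m},
\[
|P_i-m_\lambda(W_\lambda)|\le C|W_\lambda-W_{\lambda_i}|
+C\delta\,(1+|W_{\lambda_i}|).
\]
Square and take expectations. \qed

\subsection{Proof of Lemma~\ref{lem:entropy}}\label{sec:entropy}

Let $S=(I-e^{-2r\Gamma})^{1/2}$. Differentiating \eqref{eq:interp} for $r>0$
gives
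\[
\partial_\lambda W_\lambda=(I+\Gamma)e^\lambda P-\Gamma W_\lambda+\Gamma S^{-1}\xi .
\]
Differentiating the Gaussian convolution $q$ gives
$\nabla\log q(w)=-\E[S^{-1}\xi\mid W_\lambda=w]$. Testing against smooth
compactly supported functions, we obtain
\begin{equation}\label{eq:cont}
\partial_\lambda q=-\nabla\cdot(q\psi),\qquad
\psi(w)=\E[\partial_\lambda W_\lambda\mid W_\lambda=w]
=(I+\Gamma)e^\lambda b-\Gamma w-\Gamma\nabla\log q .
\end{equation}
The same holds for $q^*$, with a field $\psi^*$. Integration by parts gives
\begin{equation}\label{eq:identity}
H'=-\int\nabla\cdot(q\psi)\log\frac q{q^*}
+\int\frac q{q^*}\,\nabla\cdot(q^*\psi^*)
=\int q\;g\cdot(\psi-\psi^*).
\end{equation}
Here $\psi-\psi^*=(I+\Gamma)e^\lambda(b-b^*)-\Gamma g$. Since
$1+\Gamma_{ss}\le2\Gamma_{ss}$, Young's inequality in each coordinate gives
\eqref{eq:dH} with $C=2e^{2\Lambda}$.

The following bounds hold locally uniformly in $\lambda>\lambda_i$. They
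justify the differentiation under the integral and the integration by parts
in \eqref{eq:identity}.
\begin{itemize}
\item The functions $q$ and $qb$ are Gaussian mixtures whose centers and
weights have all moments. They and their derivatives therefore decay faster
than any power of $|w|$. Also $|\log q|\le C(1+|w|^2)$ by Jensen's inequality.
\item The density $q^*$ is a Gaussian convolution of a compactly supported
law. As in \eqref{eq:m}, $\log q^*$, $\psi^*$ and their first spatial
derivatives grow at most polynomially.
\item The fields $\psi$ and $\nabla\log q$ lie in $L^2(q)$, being conditional
expectations of square-integrable vectors.
\end{itemize}

For \eqref{eq:jump}, condition both processes on the same starting point $w$.
Their laws at $\lambda$ are then mixtures, over the predictor $x$, of the
Gaussians $\cN(e^{-r\Gamma}w+e^\lambda(I-e^{-r(I+\Gamma)})x,\,S^2)$. The
relative entropy between the components with predictors $x$ and $x^*$ is
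\[
\frac{e^{2\lambda}}2\sum_s
\frac{(1-e^{-r(1+\Gamma_{ss})})^2}{1-e^{-2r\Gamma_{ss}}}(x_s-x^*_s)^2
\le e^{2\Lambda}r\|\Gamma\|\,(|x|+R)^2 .
\]
Convexity bounds the relative entropy of the mixtures by the average of the
right side. Now apply the chain rule to $(W_{\lambda_i},W_\lambda)$ and
$(W^*_{\lambda_i},W^*_\lambda)$, and discard the first components. \qed

\subsection{Proof of Lemma~\ref{lem:bayes}}\label{sec:bayes}

For $s\in\cS$, put $a=z_s-e^{k_s}x_s$ and $b=w_s-e^\lambda x_s$. Then
\[
a^2+\frac{(b-\rho_sa)^2}{1-\rho_s^2}=b^2+\frac{(a-\rho_sb)^2}{1-\rho_s^2},
\qquad a-\rho_sb=z_s-\rho_sw_s .
\]
The left side of the first identity, times $-1/2$, is the contribution of
coordinate $s$ to the exponent in the joint law of $(X,W^*)$. That law is
therefore proportional to
\[
\exp\Big(-\frac12|w-e^\lambda x|^2
-\sum_{s\in\cS}\frac{(z_s-\rho_sw_s)^2}{2(1-\rho_s^2)}\Big)\,p_0(\dd x)\,\dd w .
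\]
The sum does not involve $x$, and both claims follow. \qed

\section{Extension to general $A$}\label{sec:general}

\subsection{Proof of Theorem~\ref{thm:general}}

All coordinates are now fast, so we can compare directly with the fixed
density $\pi=\pi_\Lambda^{\ell,\zeta}$, where $\ell=(\ell_s)_{s\in\cS}$. The new
issue is that the update is unstable just after each $\ell_s$. Write
$\eta=\delta^{-p}$ and $h=\max_i\delta_i\le\delta$. Fix $\Lambda_1,\Lambda_2$
with $\max_s\ell_s<\Lambda_1<\Lambda_2<\Lambda$. All $o(1)$ terms refer to
$\delta\to0$ and are uniform in $i$.

\paragraph{Step 1: control the instability.}
We claim that
\begin{equation}\label{eq:stable}
\E|W_{\lambda_n}|^2+\E|P_n|^2\le C\qquad\text{whenever }\lambda_n\ge\Lambda_1 .
\end{equation}
In this range $|P_n|\le C(1+|W_{\lambda_n}|)$. The unobserved coordinates are
bounded as in Appendix~\ref{sec:freeze}. So fix $s\in\cS$, and put
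$D_i=W_{\lambda_i,s}-e^{\lambda_i}\bar y_s$ and $r_i=\lambda_i-\ell_s$. As in
\eqref{eq:convex}, the step \eqref{eq:ddim} becomes
\begin{equation}\label{eq:D}
\begin{gathered}
D_{i+1}=(1-x_i)D_i+(1-a_i)\theta_i+\sqrt{1-a_i^2}\;\xi_{i,s},\qquad|\theta_i|\le C,\\
x_i=1-a_i+(e^{\delta_{i+1}}-a_i)\beta_s(\lambda_i).
\end{gathered}
\end{equation}
Both $1-a_i$ and $e^{\delta_{i+1}}-a_i$ equal $(1+o(1))\eta\delta_{i+1}$. For
$r_i>0$ we have $x_i\ge1-a_i$ and
\begin{equation}\label{eq:x}
(1-o(1))\frac{\eta\delta_{i+1}}{2r_i}\le x_i\le
(1+o(1))\,\eta\delta_{i+1}\Big(\frac1{2r_i}+1\Big).
\end{equation}

Let $k$ be the first index with $r_k>0$. At most two DDIM steps precede it, and
\eqref{eq:grid} gives $|\beta_s|\le C/h$ in the first and $\beta_s=0$ in the
second. Hence $\|D_k\|_{L^2}\le C\eta$. Let $k'$ be the first index with
$r_{k'}\ge\eta h$. By \eqref{eq:x}, $x_i<1$ for $i\ge k'$. For $i\ge k$,
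\[
\log\frac{r_{i+1}}{r_i}\le\frac{\delta_{i+1}}{r_i}
\le\log\frac{r_{i+1}}{r_i}+h\Big(\frac1{r_i}-\frac1{r_{i+1}}\Big).
\]
We sum these bounds, using $r_k\ge c_0h$, $r_{k'}\le(\eta+1)h$, $r_n\ge c$ and
$\eta h\le\eta^{1-1/p}$. This gives
\[
T_1\coloneqq\sum_{k\le i<k'}x_i\le\Big(\frac12+o(1)\Big)\eta\log\eta,\qquad
T_2\coloneqq\sum_{k'\le i<n}x_i\ge\Big(\frac{1-p}{2p}-o(1)\Big)\eta\log\eta .
\]

Let $Q_i=\prod_{l=i}^{n-1}(1-x_l)$. We have $|1-x|\le e^{x/2}$ for $x\ge0$, and
$(1-p)/(2p)>1/4$ because $p<2/3$. Thus $|Q_i|\le e^{T_1/2-T_2}\le e^{-\eta}$ for
$k\le i\le k'$ and small $\delta$. For $i\ge k'$ we have $0\le Q_i\le1$ and
$x_iQ_{i+1}=Q_{i+1}-Q_i$. It follows that
$\sum_{i=k}^{n-1}x_i|Q_{i+1}|\le T_1e^{-\eta}+1\le2$. Unrolling \eqref{eq:D},
\begin{equation}\label{eq:unroll}
D_n=Q_kD_k+\sum_{i=k}^{n-1}Q_{i+1}(1-a_i)\theta_i
+\sum_{i=k}^{n-1}Q_{i+1}\sqrt{1-a_i^2}\;\xi_{i,s}.
\end{equation}
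The first term has $L^2$ norm at most $C\eta e^{-\eta}$. The second is bounded
by $C$, and the third is centered with variance at most $4$. This proves
\eqref{eq:stable}.

\paragraph{Step 2: obtain a crude entropy bound.}
Let $n_1$ and $n_2$ be the first indices with $\lambda_{n_1}\ge\Lambda_1$ and
$\lambda_{n_2}\ge\Lambda_2$. From $\lambda_{n_1}$ on, interpolate by
\eqref{eq:interp}, where now $\Gamma=\kappa I$ and $\eta\le\kappa\le2\eta$. Let
$q$ be the density of $W_\lambda$, and set $H=\KL(q\|\pi)$.

Condition on $W_{\lambda_{n_1}}=w$, and compare with the process started at $w$
with predictor $0$. At $\lambda_{n_2}$ that process is Gaussian with covariance
at least $I/2$, so its density is at most $1$. The conditional value of
$\int q\log q$ is therefore at most the relative entropy between the two
processes. Bound the latter by summing \eqref{eq:jump}, and average over $w$
using convexity and \eqref{eq:stable}. We get $\int q\log q\le C\eta$ at
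$\lambda_{n_2}$. Since $|\log\pi(w)|\le C(1+|w|^2)$, also
$H(\lambda_{n_2})\le C\eta$.

Moreover, $H$ has no upward jumps at later grid points. Indeed,
$H=\KL(q\|\phi)+\E\log(\phi/\pi)(W_\lambda)$, where $\phi$ is the standard
Gaussian density. The second term is continuous in $\lambda$. The first obeys
\eqref{eq:jump}, because steps with predictor $0$ preserve $\phi$.

\paragraph{Step 3: contract.}
By \eqref{eq:m} and \eqref{eq:pi}, $\pi$ satisfies \eqref{eq:lsi}, and
$\nabla\log\pi(w)=-w+e^\Lambda\widetilde m_\Lambda(w)$. With
$g=\nabla\log(q/\pi)$, the field in \eqref{eq:cont} is therefore
\[
\psi=-\kappa g+\kappa\,\E[\Delta\mid W_\lambda=\cdot\,],\qquad
\Delta=(1+\kappa^{-1})e^\lambda P_i-e^\Lambda\widetilde m_\Lambda(W_\lambda).
\]
On $[\Lambda_1,\Lambda]$, $\widetilde m$ satisfies the two derivative bounds in
\eqref{eq:m}. Also $\E|W_\lambda-W_{\lambda_i}|^2\le C\eta\delta$, by
\eqref{eq:convex} and \eqref{eq:stable}. Hence
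$\E|\Delta|^2\le C(\eta^{-2}+\eta\delta+(\Lambda-\lambda)^2)$. Apply
\eqref{eq:identity} with $q^*=\pi$ and $\psi^*=0$, then Young's inequality and
\eqref{eq:lsi}. This gives
\[
H'\le-c\eta H+C\eta\big(\eta^{-2}+\eta\delta+(\Lambda-\lambda)^2\big).
\]
Integrating from $\lambda_{n_2}$, we find
$H(\Lambda)\le C\eta e^{-c\eta}+C(\eta^{-2}+\eta\delta)$. Pinsker's inequality
gives the stated rate. Step~5 of Appendix~\ref{sec:proof} applies unchanged.
\qed

\subsection{The grid condition cannot be omitted}\label{sec:counter}

Fix $s\in\cS$, $t_M$ and a small $\delta$. Take a grid that contains $\ell_s$,
has steps at most $\delta$, and has
$\max\{\alpha_{t_0},|1-\sigma_{t_0}|\}=\delta$. Arrange that $x_i\ne1$ whenever
$r_i>0$. This is possible because $x_i$ is strictly increasing in
$\delta_{i+1}$, and $x_i<1$ once $r_i\ge\eta\delta$.

Now insert the point $\lambda_k=\ell_s+\gamma$, and let $\gamma\downarrow0$ with
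everything else fixed. The value $D_k$ has an independent Gaussian summand
whose standard deviation has order $\sqrt\gamma$. In \eqref{eq:unroll} with
$n=M$, the factor $|Q_k|$ has order $1/\gamma$, while the two sums stay bounded
in $L^2$. So $|D_M|\to\infty$ in probability, and
$\TV(p_{\wh X_{t_M}\mid y},p_{X_0\mid y})\to1$. Choosing $\gamma$ small enough
for each $\delta$ gives grids along which the inner limit in \eqref{eq:limit}
equals $1$.

\end{document}
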